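# Contextual Recommendation from a Single Duel: A Ladder of Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

At every step an agent faces an adversarially chosen set of actions in $\mathbb R^d$. It recommends one action, names one alternative, and is told which of the two has the larger linear utility. Known regret bounds for this problem grow linearly with the number of actions, and a closely related feedback model has a lower bound exponential in $d$. We show that neither cost is necessary. Over arbitrarily large action sets, the minimax regret after $T$ steps is $d\log T$, up to a factor of $\min\{d,\log(d\log T)\}$. Our algorithm, MaxMinLadder, solves a leader–follower game on lower confidence bounds over a shrinking sequence of action sets. Either one of these games yields a duel that is informative whoever wins, or their leaders form a short path that summarizes all actions. Polynomial-time versions attain regret $O(d^2\log T)$ and $O((d\log T)^{3/2})$.

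## 1 Introduction

In contextual recommendation, an agent repeatedly suggests an action to a user whose linear utility is unknown. The standard model assumes that the user then reveals the best available action. This is a strong demand when the actions are all routes through a city or all responses to a prompt. It is far easier to show two options and ask which is better.

Little is known about the price of this weaker feedback when answers are exact. The best available guarantee comes from Gollapudi et al. (2021) and is linear in the number of actions. They also prove a lower bound exponential in the dimension if the user may respond with any action at least as good as the two shown. Their results leave open whether a true comparison permits regret that is polynomial in $d$, logarithmic in $T$, and independent of the number of actions. The difficulty is that a duel between a favorite and a long shot usually teaches almost nothing, while one of exponentially many long shots may be the best action.

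We answer this question by searching for a duel that is informative whoever wins. We implement the search with the action selection rule of Pásztor et al. (2024), which was developed for noisy comparisons on a fixed domain. A leader maximizes a lower confidence bound on its advantage, and a follower minimizes it. The resulting pair has a predicted gap no larger than its uncertainty. We solve this game several times within one step. If its value is noticeably negative, we play its solution. Otherwise we set the leader aside, together with its near-ties, and solve the game again.

If no game has a noticeably negative value, the successive leaders form a *ladder*. Measured by the confidence width, the ladder has constant length, and every action is close to one of its rungs. The search for a better action thus becomes one-dimensional.

**Contributions.**

- We prove that regret $O(d\log T\cdot\log(d\log T))$ is achievable with one exact comparison per step, for adaptively chosen action sets of any size. This strategy is not computationally efficient.
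- We give polynomial-time algorithms with regret $O(d^2\log T)$ and $O((d\log T)^{3/2})$.
- We prove a lower bound of $\Omega(d\log T)$ for $d\ge20$ and $T\ge d^2$. It holds on a fixed action set, even if only the better of the two actions is charged.

## 2 Related Work

When the best action is revealed, the problem is also called online inverse linear optimization. Gollapudi et al. (2021) obtain regret $O(d\log T)$. Recent work removes the dependence on the horizon, with regret $O(d)$ (Dewasurendra, 2026) and the optimal $O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026).

Closest to our setting is the *local* model of Gollapudi et al. (2021). The agent shows a list, and the user reports some action that is at least as good as everything on it, possibly one outside the list. For lists of size two and at most $A$ actions per step, they prove regret bounds $O(Ad\log T)$ and $A\exp(O(d\log d))$. Both apply to our problem. Their lower bound of order $\min\{2^{\Omega(d)},T\}$ is for the local model only.

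Dueling bandits (Yue et al., 2012) usually assume noisy answers whose probabilities depend on the utility gap through a link function. Regret is then of order $\sqrt T$ for linear utilities (Saha, 2021; Bengs et al., 2022), and Pásztor et al. (2024) extend such guarantees to kernels. These methods estimate the size of a gap from the frequency of wins. An exact comparison reveals only a sign, so their guarantees do not transfer. The max–min rule also appears in preference elicitation, as the *current solution* strategy for minimax regret (Boutilier et al., 2006).

Exact comparisons have been used for active classification (Kane et al., 2017) and combinatorial optimization (Cohen-Addad et al., 2025). From this work we borrow the idea of examining consecutive differences in a sorted list. Those algorithms make many comparisons within one set, whereas we get one comparison before the set changes.

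## 3 Problem Setting

Let $w$ be an unknown vector in the Euclidean unit ball of $\mathbb R^d$. At step $t$ the environment presents a finite nonempty subset $X_t$ of the unit ball, which may depend on $w$ and on the past. The agent picks a recommendation $x_t\in X_t$ and an alternative $x_t'\in X_t$, possibly equal. It learns which has the larger utility $w\cdot x$, with ties broken arbitrarily. Its regret is
$$R(T)=\sum_{t=1}^T\max_{x\in X_t}w\cdot(x-x_t).$$
The *weak regret* $R^{\rm w}(T)\le R(T)$ replaces $x_t$ by the better of $x_t$ and $x'_t$. Our upper bounds hold for $R$ and our lower bound for $R^{\rm w}$, so all results apply to both.

We assume that $d\ge2$ and that the horizon $T\ge3$ is known. We write
$$n=d\log T,\qquad \varepsilon=1/T,\qquad \|v\|_M^2=v^\top Mv .$$
Asymptotic notation hides absolute constants only. Let $v_t$ be the winner of duel $t$ minus the loser. To allow for rounding later, we analyze our algorithm under the weaker assumption
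$$w\cdot v_t\ge-\varepsilon/2. \tag{1}$$

## 4 Utility Estimation with Exact Comparisons

We first set action selection aside and describe how a duel is turned into information. We keep a log-concave function $g_t$ on $\mathbb R^d$, starting from the indicator of the ball of radius 2. For $\theta$ drawn with density proportional to $g_t$, let $\bar c_t$ be the mean of $\theta$ and $\bar s_t(v)$ the standard deviation of $\theta\cdot v$. The agent uses a vector $c_t$ with $\|c_t\|\le2$ and a norm $s_t$ such that, for all $v$,
$$|(c_t-\bar c_t)\cdot v|\le\bar s_t(v)/20,\qquad \bar s_t(v)/2\le s_t(v)\le2\bar s_t(v). \tag{2}$$

After a duel, the agent leaves $g_t$ unchanged or makes one of two updates.

- A **cut** is allowed if $c_t\cdot v_t+\varepsilon\le s_t(v_t)/10$. It multiplies $g_t(\theta)$ by $\mathbf 1\{\theta\cdot v_t\ge-\varepsilon\}$.
- A **tilt at scale $b$** is allowed if $b\ge\max\{\varepsilon,\,|c_t\cdot v_t|,\,s_t(v_t)/20\}$. It multiplies $g_t(\theta)$ by $\exp(\eta(\theta-c_t)\cdot v_t/b)$, where $\eta=1/2500$.

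For a tilt we write $a_t=|w\cdot v_t|/b$. Let $N_{\rm cut}$ and $N_{\rm tilt}$ count the two kinds of update.

**Proposition 1 (Update Budget).** *Under (1) and (2), every sequence of allowed updates satisfies*
$$250\,N_{\rm cut}+\sum_{\text{tilts}}(a_t-124)\le12500\,n .$$

Cuts are the approximate center-of-gravity steps of Bertsimas and Vempala (2004). Tilts add control over the magnitudes $a_t$, which the agent never observes. The proof is in Appendix A.

## 5 Main Results: Recommendation from a Single Duel

### 5.1 Action Selection Strategy

Our algorithm takes as input a rule for choosing a seminorm $\omega_t$ at each step. We define
$$\sigma_t(v)=\max\{\omega_t(v),\,s_t(v)/20\},\qquad \mathrm{LCB}_t(x,x')=c_t\cdot(x-x')-\sigma_t(x-x').$$
We do not require $\mathrm{LCB}_t$ to be a valid lower bound for every pair. Following Pásztor et al. (2024), the *game on* $Y\subseteq X_t$ has the solution
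$$z\in\arg\max_{x\in Y}\min_{x'\in Y}\mathrm{LCB}_t(x,x')\ \ \text{(Leader)},\qquad z'\in\arg\min_{x'\in Y}\mathrm{LCB}_t(z,x')\ \ \text{(Follower)}.$$

**Lemma 2.** *The solution satisfies $|c_t\cdot(z-z')|\le\sigma_t(z-z')$. If $\mathrm{LCB}_t(z,z')<-2\varepsilon$, then also $\sigma_t(z-z')>\varepsilon$.*

The first inequality is the counterpart of the central step in their analysis. Here it guarantees that a game with value below $-2\varepsilon$ allows an update whichever action wins.

The direct way to adapt their rule to exact answers is to solve one game per step with the tightest valid bounds. This is the current solution strategy, and it fails.

**Proposition 3.** *Let $C_t$ be the set of $\theta$ in the unit ball with $\theta\cdot v_s\ge0$ for all $s<t$. Consider a deterministic agent that plays the solution of the game on $X_t$ with payoff $\min_{\theta\in C_t}\theta\cdot(x-x')$. For large $d$, there is a fixed action set on which its worst-case regret is $\Omega(\min\{T,2^{\Omega(d)}\})$.*

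In the example, the leader keeps defeating weak challengers one at a time. Comparing two challengers with each other would reveal much more. Algorithm 1 finds such duels by replaying the game without its leader.

> **Algorithm 1: MaxMinLadder (step $t$)**
>
> Set $Y_0=X_t$. For $i=0,1,\dots$, while $Y_i\neq\emptyset$:
>
> 1. Let $(z_i,z_i')$ solve the game on $Y_i$.
> 2. If $\mathrm{LCB}_t(z_i,z_i')<-2\varepsilon$, the step is *contested*. Play $(z_i,z_i')$. Cut if $\sigma_t(v_t)=s_t(v_t)/20$, and otherwise tilt at scale $\omega_t(v_t)$. End the step.
> 3. Set $Y_{i+1}=\{x\in Y_i: c_t\cdot(z_i-x)\ge2\varepsilon\}$.
>
> If the step is not contested, the leaders $z_0,\dots,z_m$ form the ladder. Put $\delta_i=c_t\cdot(z_{i-1}-z_i)$ for $1\le i\le m$.
>
> 4. Recommend $x_t=z_0$. Draw $x_t'=z_i$ with probability $\delta_i/4$ for $i\ge1$, and $x'_t=z_0$ with the remaining probability.
> 5. If a rung $i\ge1$ is drawn and wins, call this an *upset* and cut.

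Set $u_t=(z_i-z_{i-1})/(2\delta_i)$ if a rung $i\ge1$ is drawn at step $t$, and $u_t=0$ in all other cases. Let $I_t$ indicate an upset, and define
$$\zeta_t=\max\{|w\cdot v| : v\in X_t-X_t,\ \sigma_t(v)\le4\varepsilon,\ |c_t\cdot v|\le4\varepsilon\}.$$

**Lemma 4 (Regret along the Ladder).** *Algorithm 1 is well defined and makes only allowed updates. Moreover $\sigma_t(u_t)\le1$, $\|u_t\|\le T$, and*
$$\mathbb E R(T)\le1+\mathbb E\Big[2(N_{\rm cut}+N_{\rm tilt})+\sum_t\zeta_t+8\sum_tI_t|w\cdot u_t|\Big].$$

The last term is the important one. To exceed its value at $z_0$, the utility must climb through rungs that beat $z_0$. Drawing any such rung causes an upset, and upsets are limited by Proposition 1. The proofs for this subsection are in Appendix B.

### 5.2 Regret Guarantees

It remains to choose $\omega_t$. The simplest choice is $\omega_t=0$. A second is $\omega_t(v)=\|v\|_{M_t^{-1}}$, which has the form of the dueling-kernel width of Pásztor et al. (2024) for a linear kernel. We set $M_1=\mathrm{Id}$ and
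$$M_{t+1}=\begin{cases}M_t+v_tv_t^\top/\omega_t(v_t)^2&\text{after a tilt,}\\ M_t-u_tu_t^\top/2&\text{after an upset,}\\ M_t&\text{otherwise.}\end{cases} \tag{3}$$
An upset therefore *increases* the width along the part of the ladder where it occurred.

**Theorem 5.** *Algorithm 1 has expected regret $O(d^2\log T)$ with $\omega_t=0$, and $O((d\log T)^{3/2})$ with the width given by (3). In both cases a step can be implemented in randomized time polynomial in $d$, $T$ and $|X_t|$.*

Our main result makes the dependence on the dimension nearly linear.

**Theorem 6.** *There is a randomized agent that, against every environment, satisfies*
$$\mathbb E R(T)=O\big(d\log T\cdot\log(d\log T)\big).$$

**Proof Sketch.** As in Bubeck et al. (2015), discretization and the minimax theorem reduce the problem to an environment drawn from a known prior. We then take $\omega_t(v)$ proportional to the posterior mean of $|w\cdot v|$. With this choice $|w\cdot u_t|$ is bounded on average, but it could still be large precisely when an upset occurs. The next proposition shows that this cannot happen often in $d$ dimensions. The full argument is in Appendices C and D.

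**Proposition 7.** *Let $(\mathcal F_t)_{t=0}^T$ be a filtration and $w$ a random vector in the unit ball of $\mathbb R^d$. Suppose that $u_t$ is $\mathcal F_{t-1}$-measurable, with $\|u_t\|\le T$ and $\mathbb E[\,|w\cdot u_t|\mid\mathcal F_{t-1}]\le1$. Let $I_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Then*
$$\mathbb E\sum_tI_t|w\cdot u_t|=O\Big(\big(n+\mathbb E\textstyle\sum_tI_t\big)\log n\Big).$$

### 5.3 A Nearly Matching Lower Bound

**Theorem 8.** *Let $d\ge20$ and $T\ge d^2$. There is a fixed action set on which every agent has $\mathbb ER^{\rm w}(T)=\Omega(d\log T)$ for some $w$.*

The instance has one safe action and a large cluster of others. Either the whole cluster is poor, or one member is slightly better than the safe action. Locating that member takes $\Omega(d\log T)$ duels inside the cluster, and these are expensive if the cluster is poor. The proof is in Appendix E.

**Comparison to Prior Work.** Theorem 6 replaces the factor $A$ in the bound $O(Ad\log T)$ of Gollapudi et al. (2021) by $\log(d\log T)$. It also shows that their exponential lower bound requires the user's freedom to answer outside the list. Theorem 8 shows that the horizon-free guarantees known for best-action feedback have no analogue for duels over arbitrary action sets. For each fixed $d\ge20$, Theorems 5 and 8 give minimax regret of exact order $\log T$.

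## 6 Conclusion

We showed that one exact comparison per step suffices for nearly $d\log T$ regret over arbitrary action sets, and that $d\log T$ is necessary. The upper bounds come from finding either an informative duel or a one-dimensional summary of the actions. A factor of $\min\{d,\log(d\log T)\}$ remains between our bounds. We also do not know whether the rate of Theorem 6 is attainable in polynomial time.

## A Proof of the Update Budget

We use three facts about a log-concave real random variable $Z$ with mean 0 and variance 1 (Lovász and Vempala, 2007, Section 5). Its density is at most 1, $\mathbb P(Z\le0)\ge1/e$, and $\mathbb P(|Z|>r)\le e^{1-r}$.

*Proof of Proposition 1.* Let $G_t=\int g_t$. At a step with an update and $v_t\ne0$, put $Z=(\theta-\bar c_t)\cdot v_t/\bar s_t(v_t)$. A cut always has $v_t\neq0$, and a tilt with $v_t=0$ trivially satisfies the bounds below.

For a cut, (2) gives $\bar c_t\cdot v_t+\varepsilon\le\bar s_t(v_t)/4$. The cut therefore removes the event $\{Z<-1/4\}$, which has probability at least $1/e-1/4>1/10$. So $\log G_t$ decreases by at least $1/10$.

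For a tilt, $\bar s_t(v_t)\le40b$, so the exponent is at most $\kappa|Z|+2\eta$ with $\kappa=40\eta$. The tail bound gives $\mathbb Ee^{\kappa|Z|}\le1+e\kappa/(1-\kappa)\le e^{3\kappa}$. Hence $\log G_t$ increases by at most $122\eta$. By (1) we have $w\cdot v_t\ge|w\cdot v_t|-\varepsilon$, so $\log g_t(w)$ increases by at least $\eta(a_t-2)$.

By (1), no cut removes a point within distance $\varepsilon^2/4$ of $w$. On this ball $\log g_{T+1}$ is $2\eta T^2$-Lipschitz, so it is at least $\log g_{T+1}(w)-1$. Comparing with the volume of the initial ball,
$$\eta\sum_{\rm tilts}(a_t-2)-1-d\log(8T^2)\le\log\frac{G_{T+1}}{G_1}\le122\eta N_{\rm tilt}-\frac{N_{\rm cut}}{10}.$$
The claim follows from $1+d\log(8T^2)\le5n$ after dividing by $\eta$. ∎

## B Proofs for Action Selection

*Proof of Lemma 2.* The follower can copy the leader, so $\mathrm{LCB}_t(z,z')\le0$. By the triangle inequality for $\sigma_t$, every $x\in Y$ satisfies
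$$\mathrm{LCB}_t(z',x)\ge\mathrm{LCB}_t(z',z)+\mathrm{LCB}_t(z,x)\ge\mathrm{LCB}_t(z',z)+\mathrm{LCB}_t(z,z').$$
If $\mathrm{LCB}_t(z',z)$ were positive, $z'$ would be a strictly better leader than $z$. So both $\mathrm{LCB}_t(z,z')$ and $\mathrm{LCB}_t(z',z)$ are nonpositive, which is the first claim. It implies $\mathrm{LCB}_t(z,z')\ge-2\sigma_t(z-z')$, which gives the second. ∎

*Proof of Proposition 3.* The instance is modeled on the lower bound of Gollapudi et al. (2021). Take $K=2^{\Omega(d)}$ unit vectors $e_j\in\mathbb R^{d-1}$ with pairwise inner products at most $1/100$ in absolute value. Random unit vectors have this property with positive probability. The actions are $0$ and the unit vectors $y_j=\frac2{\sqrt5}(-\frac12,e_j)$.

Suppose that $0$ has led and won every duel so far, and that at least two of the $y_j$ are unplayed. Leading with $0$ secures a payoff of at least $-1$. For any $j$, choose an unplayed $y_k$ with $k\ne j$, and let $\theta$ be the unit vector along $(\frac1{25},e_k-e_j)$. Then $\theta\cdot y_l\le0$ for all $l\ne k$, so $\theta\in C_t$. With $D=\|e_k-e_j\|^2\ge1.98$,
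$$\theta\cdot(y_j-y_k)=-\tfrac2{\sqrt5}\,D\big/\sqrt{D+1/625}<-1 .$$
Thus $0$ leads again, and we declare it the winner. After $\min\{T,K-1\}$ steps, some $y_J$ is still unplayed. The vector $w=(1,e_J)/\sqrt2$ agrees with all answers, and each of these steps has regret $w\cdot y_J=1/\sqrt{10}$. ∎

*Proof of Lemma 4.* The loop ends because $z_i\notin Y_{i+1}$. The probabilities are valid because $\delta_i\ge2\varepsilon$ and $\sum_i\delta_i=c_t\cdot(z_0-z_m)\le4$.

In a contested step, Lemma 2 gives $\sigma_t(v_t)\ge\max\{\varepsilon,|c_t\cdot v_t|\}$. If $\sigma_t(v_t)=s_t(v_t)/20$, then $c_t\cdot v_t+\varepsilon\le s_t(v_t)/10$ and the cut is allowed. Otherwise $\omega_t(v_t)=\sigma_t(v_t)$ and the tilt is allowed. After an upset, $c_t\cdot v_t\le-2\varepsilon$, so that cut is allowed too. Each contested step makes an update and has regret at most 2.

Now consider an uncontested step. Every game had value at least $-2\varepsilon$, so
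$$\sigma_t(z_i-x)\le c_t\cdot(z_i-x)+2\varepsilon\qquad\text{for all }x\in Y_i. \tag{4}$$
In particular $\sigma_t(z_{i-1}-z_i)\le2\delta_i$, and so $\sigma_t(u_t)\le1$. Also $\|u_t\|\le2/(4\varepsilon)\le T$.

A best action $x^\star$ lies in $Y_j\setminus Y_{j+1}$ for some $j$. By (4), $|c_t\cdot(z_j-x^\star)|\le2\varepsilon$ and $\sigma_t(z_j-x^\star)\le4\varepsilon$. Hence $w\cdot(x^\star-z_j)\le\zeta_t$.

Put $f_i=w\cdot(z_i-z_0)$. Telescoping from the last index $k\le j$ with $f_k\le\varepsilon/2$ gives
$$f_j\le\frac\varepsilon2+\sum_{i=1}^m|f_i-f_{i-1}|\,\mathbf 1\{f_i>\varepsilon/2\}.$$
Rung $i$ is drawn with probability $\delta_i/4$, and then $|w\cdot u_t|=|f_i-f_{i-1}|/(2\delta_i)$. If $f_i>\varepsilon/2$, it wins by (1). The sum is therefore at most 8 times the expectation of $I_t|w\cdot u_t|$ over the draw. Summing over $t$ completes the proof. ∎

## C Proofs of the Regret Bounds

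*Proof of Theorem 5.* **The width $\omega_t=0$.** There are no tilts, so $N_{\rm cut}\le50n$ and $g_t$ is the indicator of a convex body containing $w$. A convex body with mean zero and identity covariance lies in the ball of radius $d+1$ (Kannan et al., 1995). Together with (2), this gives
$$|w\cdot v|\le|c_t\cdot v|+40(d+2)\sigma_t(v).$$
Since $|c_t\cdot u_t|\le1/2$, we get $|w\cdot u_t|=O(d)$ and $\zeta_t=O(d\varepsilon)$. As $\sum_tI_t\le N_{\rm cut}$, Lemma 4 gives regret $O(dn)$.

**The width (3).** A tilt doubles $\det M_t$ and adds at most $4T^2$ to the trace. Since $\omega_t(u_t)\le1$, an upset keeps $M_t$ positive definite and multiplies its determinant by at least $1/2$. Hence
$$2^{N_{\rm tilt}-N_{\rm cut}}\le\det M_{T+1}\le(1+4T^3/d)^d\le T^{4d},$$
and $N_{\rm tilt}\le N_{\rm cut}+6n$. Substituting into Proposition 1 yields $126N_{\rm cut}+\sum_{\rm tilts}a_t=O(n)$. In particular $N_{\rm tilt}=O(n)$. For every $t\le T+1$, (3) gives
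$$\|w\|_{M_t}^2+\tfrac12\sum_{s<t}I_s(w\cdot u_s)^2\le1+\sum_{\rm tilts}a_s^2=O(n^2).$$
Thus $\zeta_t\le4\varepsilon\|w\|_{M_t}=O(\varepsilon n)$. By Cauchy–Schwarz, $\sum_tI_t|w\cdot u_t|=O(n^{3/2})$. Lemma 4 gives the claim.

**Running time.** A step solves at most $|X_t|$ games, each by enumerating pairs. The function $g_t$ is the exponential of an affine function with slope at most $T^2$, restricted to a ball intersected with at most $T$ halfspaces. Its support contains a ball of radius $\varepsilon^2/4$. Log-concave sampling (Lovász and Vempala, 2007) therefore gives, in polynomial time, an empirical mean and covariance that satisfy (2) with probability at least $1-T^{-2}$. Failures add at most 2 to the expected regret. ∎

*Proof of Theorem 6.* **Step 1: a finite game.** Let $\mathcal N$ be a finite $\varepsilon/8$-net of the unit ball, contained in the ball. Consider the game in which $w\in\mathcal N$, every $X_t\subseteq\mathcal N$, and answers are arbitrary subject to (1). A pure strategy of the environment consists of $w$ and deterministic rules for the sets and the answers. Both players have finitely many pure strategies.

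An agent for this game yields an agent for the original problem. It rounds $X_t$ to $\mathcal N$ and plays fixed preimages of the chosen pair. Rounding the actions and $w$ changes each utility difference by at most $\varepsilon/2$. So any original environment, with its randomness fixed, induces a legal pure strategy, and the two regrets differ by at most $1/2$. By von Neumann's minimax theorem, it suffices to achieve expected regret $O(n\log n)$ against each known distribution over pure strategies of the environment.

**Step 2: the posterior width.** Fix such a distribution. Let $\mathbb E_t$ denote expectation given the history up to and including $X_t$. Run Algorithm 1 with $c_t=\bar c_t$, $s_t=\bar s_t$ and the seminorm
$$\omega_t(v)=\mathbb E_t|w\cdot v|/125 .$$
Whether step $t$ is a tilt is determined before the answer, and in that case so is $v_t$ up to sign. Hence $\mathbb E_ta_t=125$ at every tilt. Proposition 1 gives
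$$\mathbb E[250N_{\rm cut}+N_{\rm tilt}]\le12500\,n.$$

**Step 3: the remaining terms.** Among the vectors $v$ in the definition of $\zeta_t$, choose a basis of their span with maximal volume. By Cramer's rule, every such $v$ has coefficients in $[-1,1]$ in this basis (Awerbuch and Kleinberg, 2004). The basis is determined by the history, and each member satisfies $\mathbb E_t|w\cdot v|\le500\varepsilon$. So $\mathbb E\sum_t\zeta_t\le500d$.

Let $\mathcal F_{t-1}$ contain everything the agent has seen before the answer at step $t$, including its own draw, and let $\mathcal F_T$ contain the full history. The draw is conditionally independent of $w$, and $\omega_t(u_t)\le1$. So Proposition 7 applies to the vectors $u_t/125$. Since $\sum_tI_t\le N_{\rm cut}$, it gives $\mathbb E\sum_tI_t|w\cdot u_t|=O(n\log n)$. Lemma 4 completes the proof. ∎

## D Proof of Proposition 7

We compare the steps with $I_t=1$ to an auxiliary random sample of steps, and describe the large values of $|w\cdot u_t|$ by a short code. The code records the corrections made by a second-order perceptron (Cesa-Bianchi et al., 2005), in the manner of the experts of Ben-David et al. (2009). The count at each scale is inspired by the entropy estimates of Bourgain et al. (1989).

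### D.1 A Helper Lemma

Fix a finite sequence $(u_t,I_t,B_t)$ with $I_t,B_t\in\{0,1\}$. Step $t$ is *sampled* if $B_t=1$ and *active* if $I_t+B_t\ge1$. Assume that at most $N$ steps are active. Starting from $V=\mathrm{Id}$, define
$$\bar u_t=u_t/\max\{1,\|u_t\|_{V_t^{-1}}\},\qquad V_{t+1}=V_t+B_t\bar u_t\bar u_t^\top .$$
Step $t$ is *novel* if $\|u_t\|_{V_t^{-1}}>1$.

A *code* is a word $\gamma\in\{\circ,\mathrm{skip},+,-\}^N$, and $|\gamma|$ counts its letters other than $\circ$. A code drives a state $(W_t,\mu_t)$ that starts at $(\mathrm{Id},0)$ and changes only at active steps. The $k$-th active step reads the $k$-th letter and acts as follows.

- On $\circ$, set $W_{t+1}=W_t+B_t\bar u_t\bar u_t^\top$ and $\mu_{t+1}=W_{t+1}^{-1}W_t\mu_t$.
- On skip, change nothing.
- On $\pm$, keep $W_t$ and set $\mu_{t+1}=\mu_t\pm W_t^{-1}u_t/6$.

The code *marks* step $t$ if $t$ is not novel and either $\|u_t\|^2_{W_t^{-1}}>3$ or $|\mu_t\cdot u_t|>1/2$. Let $S_t^\gamma$ indicate this event. It depends only on $\gamma$, $u_t$ and earlier steps.

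For $y\in\mathbb R^d$, call step $t$ *large* if $|y\cdot u_t|>1$ and *small* otherwise. Let $K(y)$ count the large, non-novel steps with $I_t=1$, and put
$$\mathcal E(y)=\|y\|^2+\sum_tB_t\min\{(y\cdot u_t)^2,1\}.$$

**Lemma 9.** *If $\mathcal E(y)<1$, then $K(y)=0$. For every $y$ there is a code $\gamma$ with*
$$|\gamma|\le12\,\mathcal E(y),\qquad\sum_tB_tS_t^\gamma\le16\,\mathcal E(y),\qquad K(y)\le12\,\mathcal E(y)+\sum_tI_tS_t^\gamma .$$

*Proof.* If $\mathcal E(y)<1$, no sampled step is large, so $\|y\|_{V_t}^2\le\mathcal E(y)<1$. By Cauchy–Schwarz, no non-novel step is large.

We build $\gamma$ letter by letter. At a large, non-novel, unmarked step with $I_t=1$, use the sign of $y\cdot u_t$, and call this a *push*. At any other large sampled step, use skip. All remaining letters are $\circ$. Thus $W_t$ is updated exactly at the small sampled steps. Let $k_1$ count the pushes and $k_2$ the large sampled steps.

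Consider $P_t=\|y-\mu_t\|_{W_t}^2$. At a push, $|y\cdot u_t|>1$, $|\mu_t\cdot u_t|\le1/2$ and $\|u_t\|_{W_t^{-1}}^2\le3$. So $P_t$ falls by at least $\frac13\cdot\frac12-\frac3{36}=\frac1{12}$. At a small sampled step, completing the square gives
$$P_{t+1}-P_t=(y\cdot\bar u_t)^2-\frac{(\mu_t\cdot\bar u_t)^2}{1+\|\bar u_t\|^2_{W_t^{-1}}}.$$
Since $P_t$ starts at $\|y\|^2$ and stays nonnegative,
$$\frac{k_1}{12}+\sum_{\text{small sampled}}\frac{(\mu_t\cdot\bar u_t)^2}{1+\|\bar u_t\|^2_{W_t^{-1}}}\le\mathcal E(y)-k_2. \tag{5}$$
Hence $|\gamma|\le k_1+k_2\le12\mathcal E(y)$. Every step counted by $K(y)$ is a push or is marked, which gives the third inequality.

It remains to count the marked sampled steps. Marked steps have $\bar u_t=u_t$, and there are three cases.

1. At most $k_2$ of them are large.
2. Each small one with $\|u_t\|^2_{W_t^{-1}}\le3$ contributes at least $1/16$ to (5). There are at most $16(\mathcal E(y)-k_2)$ of these.
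3. For the small ones with $\|u_t\|^2_{W_t^{-1}}>3$, consider $\log_2(\det V_t/\det W_t)$. It starts at 0 and stays nonnegative because $W_t\preceq V_t$. It rises by at most 1 at a large sampled step and rises nowhere else. At each step of the present case it falls by at least $\log_2(4/2)=1$. So there are at most $k_2$ of these.

The total is at most $16\mathcal E(y)$. ∎

### D.2 Sampling and Epochs

*Proof of Proposition 7.* Write $\xi_t=|w\cdot u_t|$, and put
$$p_t=\mathbb E[I_t\mid\mathcal F_{t-1}],\qquad h_t=\mathbb E[I_t\xi_t\mid\mathcal F_{t-1}]\le1,\qquad H=\mathbb E\sum_tI_t,\qquad Q=\mathbb E\sum_th_t .$$
Our goal is to bound $Q$. Set $N=\lceil48n\rceil$, $L=32+12\log_2(3N)$ and $\Lambda=8L$.

**Step 1: the sample.** Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$, and independent of everything else. Add $U_1,\dots,U_t$ to $\mathcal F_t$. This changes none of the conditional expectations above. Define
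$$r_t=\min\{1,\,2p_t+h_t/\Lambda\},\qquad B_t=\mathbf 1\{U_t\le r_t\},\qquad G=\mathbb E\sum_tB_t .$$
Then
$$h_t\le\Lambda r_t,\qquad G\le2H+Q/\Lambda,\qquad\mathbb E\sum_tB_t\xi_t=\mathbb E\sum_tr_t\xi_t\le G. \tag{6}$$
Moreover $\mathbb E[2^{I_t-B_t}\mid\mathcal F_{t-1}]=(1+p_t)(1-r_t/2)\le1$, because $r_t=1$ or $r_t\ge2p_t$.

**Step 2: the epochs.** We divide time into epochs and restart the construction of Appendix D.1 in each. With $s$ ranging over the current epoch, let
$$Z_t=\sum_\gamma(3N)^{-|\gamma|}\,2^{\sum_{s\le t}S_s^\gamma(I_s-B_s)}.$$
Each $S_t^\gamma$ is $\mathcal F_{t-1}$-measurable, so $Z_t$ is a nonnegative supermartingale within the epoch. Its initial value is $(1+1/N)^N\le e$.

An epoch ends as soon as $Z_t\ge6$, or it contains $N$ active steps, or $t=T$. By Ville's inequality, the first event has probability at most $e/6<1/2$ given the history before the epoch. The number $J$ of epochs therefore satisfies $\mathbb EJ\le1+(H+G)/N+\mathbb EJ/2$, so
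$$\mathbb EJ\le2+\frac{H+G}{24n}. \tag{7}$$

**Step 3: novel steps.** Each novel sampled step doubles $\det V_t$, and $\det V_t\le(1+T^3/d)^d\le T^{3d}$. So an epoch has at most $5n$ such steps. Novelty is $\mathcal F_{t-1}$-measurable, and (6) gives
$$\mathbb E\sum_{\rm novel}I_t\xi_t=\mathbb E\sum_{\rm novel}h_t\le\Lambda\,\mathbb E\sum_{\rm novel}B_t\le5n\Lambda\,\mathbb EJ .$$

**Step 4: the other steps.** One step at most doubles $Z_t$, so $Z_t\le12$ at the end of every epoch. On that epoch, all codes simultaneously satisfy
$$\sum_tI_tS_t^\gamma\le\sum_tB_tS_t^\gamma+|\gamma|\log_2(3N)+4 .$$
Lemma 9 now gives $K(y)\le L\,\mathcal E(y)$ for every $y$. The additive 4 is absorbed because $K(y)=0$ when $\mathcal E(y)<1$. This holds on every sample path, so we may take $y=w/\lambda$. Using $\int_0^\infty\min\{\xi^2/\lambda^2,1\}\,d\lambda=2\xi$, we obtain on each epoch
$$\sum_{\text{non-novel}}I_t\xi_t\le\sum_tI_t+\int_1^\infty K(w/\lambda)\,d\lambda\le\sum_tI_t+L\Big(1+2\sum_tB_t\xi_t\Big).$$

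**Step 5: combining the bounds.** Summing over epochs and using (6) and (7),
$$\begin{aligned}Q&\le(5n\Lambda+L)\,\mathbb EJ+H+2LG\\&\le12n\Lambda+H+\tfrac14\Lambda H+\tfrac12\Lambda G\\&\le12n\Lambda+\tfrac32\Lambda H+\tfrac12Q .\end{aligned}$$
Since $Q\le T$ is finite, $Q\le\Lambda(24n+3H)$. Finally, $\Lambda=O(\log n)$. ∎

## E Proof of the Lower Bound

*Proof of Theorem 8.* Let $\delta=T^{-1/8}$, and let $P$ be a maximal $\delta$-separated subset of the unit sphere in $\mathbb R^{d-1}$. The caps of Euclidean radius $\delta$ around $P$ cover the sphere, and each has normalized measure at most $\delta^{d-2}/2$. So $|P|\ge2T^{(d-2)/8}$.

The actions are $0$ and $y_p=(-1,p)/\sqrt2$ for $p\in P$. Let $w=(\alpha,p^\star)/3$, where $p^\star$ is uniform in $P$ and $\alpha$ is independently uniform in $\{2,\,1-\delta^2/4\}$. Ties go to the first action of the pair. It suffices to bound the expected weak regret of a deterministic agent. We have
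$$w\cdot y_p=\frac{p\cdot p^\star-\alpha}{3\sqrt2},\qquad p\cdot p^\star\le1-\delta^2/2\quad\text{for }p\ne p^\star .$$

Call a duel *costly* if neither action is $0$. Its outcome does not depend on $\alpha$. For both values of $\alpha$, the action $0$ beats every $y_p$ with $p\ne p^\star$. Hence the runs for the two values of $\alpha$ agree until $y_{p^\star}$ is first played.

Consider $\alpha=2$, and put $q=\log_2(|P|/(6T))$. Here $0$ beats every other action, so a run is determined by the outcomes of its costly duels. At most $2^q$ distinct runs have at most $q$ costly duels, and each run plays at most $2T$ actions. So at most $|P|/3$ values of $p^\star$ produce such a run that also plays $y_{p^\star}$. One of two cases must therefore hold.

1. For at least a third of the $p^\star$, the run has more than $q$ costly duels. Under $\alpha=2$, each has weak regret at least $1/(3\sqrt2)$.
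2. For at least a third of the $p^\star$, the action $y_{p^\star}$ is never played. It is then never played under $\alpha=1-\delta^2/4$ either, where every step has weak regret at least $\delta^2/(12\sqrt2)$.

It follows that
$$\mathbb ER^{\rm w}(T)\ge\frac16\min\Big\{\frac q{3\sqrt2},\ \frac{T^{3/4}}{12\sqrt2}\Big\}.$$
For $d\ge20$ we have $q\ge\frac{d-18}8\log_2T\ge n/80$. For $T\ge d^2$ we have $T^{3/4}\ge dT^{1/4}\ge n/4$. Both terms are $\Omega(n)$. ∎
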